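# A Trichotomy for Finite Sets with Integer Intervals and Affine Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language $\mathcal L_{[\,]}$ of Cristiá and Rossi is a quantifier-free theory of finite sets with cardinalities and integer intervals. We study which arithmetic maps it can apply to all the elements of a set while remaining decidable. Fix finitely many affine bijections between one-sided infinite arithmetic progressions, and add an image constraint for each. Consider the compositions of these maps and their inverses that have infinite domain. Satisfiability is NP-complete if they yield finitely many affine functions, PSPACE-complete if they yield infinitely many functions but finitely many slopes, and undecidable otherwise. The last case uses Baker's theorem to obtain exact multiplication from estimates of logarithms. We also treat every nondecreasing map $\mathbb N\to\mathbb N$ that is injective or surjective. Unless the map is eventually a translation, two image constraints suffice for undecidability.

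**Keywords:** set theory, integer intervals, cardinality, undecidability, linear forms in logarithms

## 1 Introduction

Set-based specifications often apply a function to every element of a set, for example to renumber pending requests or to compute the children of some heap positions. To automate proofs about them, one needs to know which functions a decision procedure can support.

Cristiá and Rossi [4] introduce $\mathcal L_{[\,]}$, which combines hereditarily finite sets, cardinality, linear arithmetic and intervals with variable limits. Its arithmetic acts on one integer at a time. Their later array language [5] has restricted quantifiers, but excludes terms such as $x+1$ and $2x$ when $x$ is quantified.

In this paper we find the limit of decidability for two classes of maps. The first consists of the affine bijections between one-sided infinite arithmetic progressions. These are the nonconstant pieces of Presburger-definable functions. We classify every fixed finite set of them, each with its own image constraint, as NP-complete, PSPACE-complete or undecidable (Theorem 1). The second class consists of the nondecreasing maps on $\mathbb N$ that are injective or surjective, with no assumption of definability or growth. Here only eventual translations preserve decidability (Theorem 2).

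Undecidability for some particular maps follows from work of Conway [3] and Pheidas [17]. Our main contribution is a lower bound for *every* set of affine maps outside the decidable cases, obtained without any analysis of its dynamics.

*Structure of the paper.* Section 2 explains the ideas, and why the solver of [4] cannot serve as our starting point. Section 3 defines the language and states the theorems. Sections 4 and 5 prove undecidability, and Section 6 settles the decidable cases. Section 7 draws consequences for expressiveness. Sections 8 and 9 discuss earlier work and open questions. Two technical proofs are in Appendix A.

## 2 Motivation

The maps in a specification cannot be assessed one at a time.

**Example 1.** For $n\in\mathbb N$, let
$$g_1(2n+1)=4n+2,\qquad g_2(2n)=2n+1,\qquad g_3(n)=n+2 .$$
With images under $g_1$ alone, or under $g_2$ alone, $\mathcal L_{[\,]}$ is NP-complete. With $g_1$ and $g_3$ it is PSPACE-complete. With $g_1$ and $g_2$ it is undecidable. These claims are checked in Section 7. □

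Both undecidability proofs compare a bundle of $x$ disjoint paths with a single path. Cardinalities count the steps, and intervals keep the endpoints of the paths together. If all the paths behave alike, then a count for the bundle is $x$ times the count for the single path. This defines multiplication.

For a monotone map, order forces the paths to behave alike. With several affine maps, neighbouring points can follow unrelated routes, and we learn only that the total slopes are nearly equal. Two further ideas close the gap. First, paths can force one number to exceed any fixed power of another, which makes the error polynomially small. Second, by Baker's theorem, an error that small must be zero.

For the upper bounds we do not use the solver of [4]. It minimizes the sum of the cardinalities while ignoring the remaining interval constraints, and fails if no minimum solution satisfies them. This test is incomplete.

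**Example 2.** The formula
$$size(A,m)\land size(B,k)\land 1\le m\land A\subseteq[1,k]$$
has the solution $A=B=\{1\}$, $m=k=1$. Its set constraints are irreducible in the sense of [4]. Without the last conjunct, the minimum of $m+k$ is $1$. The candidate $(m,k)=(0,1)$ violates $1\le m$, and $(1,0)$ puts an element in $[1,0]$. Hence Algorithm 1 of [4], as printed, returns *false*. □

The decidability of $\mathcal L_{[\,]}$ is unaffected: it is the case $F=\emptyset$ of Theorem 1.

## 3 $\mathcal L_{[\,]}(F)$: a language for sets, intervals and images

### 3.1 Syntax and semantics

The language $\mathcal L_{[\,]}$ has sorts for integers, ur-elements and hereditarily finite sets over both. Integer terms are linear, with constants written in binary. We interpret ur-terms freely, over infinitely many constants.

Set terms are variables, $\emptyset$, intervals $[k,m]$, and $\{t\sqcup A\}$, which denotes $\{t\}\cup A$. The predicates are $=,\neq,\in,\notin,\le$, union $un(A,B,C)$, disjointness $A\parallel B$, and $size(A,k)$. Formulas are built with $\land$ and $\lor$.

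**Definition 1 (Images).** Let $F$ be a finite set of partial functions on $\mathbb Z$. The language $\mathcal L_{[\,]}(F)$ adds, for each $f\in F$, the constraint $B=f[A]$, where
$$f[A]=\{f(x):x\in A\cap\operatorname{dom}f\}.$$
A relation is *definable* if it is a projection of the set of solutions of a formula. □

Throughout, $F$ is fixed and the formula is the input.

### 3.2 Derived constraints

We use $\cup,\cap,\setminus,\subseteq$ and $|A|$ freely, since fresh variables eliminate them [4]. A union written with $\uplus$ also asserts that its arguments are pairwise disjoint. The symbol $\_$, and any variable occurring only on the right of a definition, is fresh.

As in [4], $m=\min A$ abbreviates $m\in A\land A\subseteq[m,\_]$, and $\max$ is similar. We also put
$$\begin{aligned}
A<B&\;\hat=\;0\le k\land A\subseteq[0,k]\land B\subseteq[k+1,\_],\\
\langle k,m\rangle&\;\hat=\;[k,m]\cup[-m,-k],\\
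bij_f(A,B)&\;\hat=\;B=f[A]\land|A|=|B| .
\end{aligned}$$
The last constraint says that $f$ is defined on all of $A$ and maps it bijectively onto $B$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [15], every recursively enumerable relation on the integers is Diophantine. So if multiplication of positive integers is definable, then all these relations are definable and satisfiability is undecidable.

### 3.3 Tame and wild sets of maps

**Definition 2 (Ray maps).** A *ray* is a set $\{an+b:n\in\mathbb N\}$ with $a,b\in\mathbb Z$ and $a\ne0$. Its *step* is $|a|$ and its *direction* is the sign of $a$. A *ray map* is a bijection $an+b\mapsto cn+d$, for $n\in\mathbb N$, between two rays. □

Let $F$ be a finite set of ray maps, and let $G$ consist of these maps and their inverses. A word $w$ over $G$ denotes the composition of its letters, applied from left to right. Composing their affine expressions gives the *affine function of $w$*, written $x\mapsto\sigma_wx+\tau_w$. Its *slope* $\sigma_w$ is a nonzero rational. The empty word denotes the identity on $\mathbb Z$.

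Two rays intersect in a finite set or a ray. Hence the domain of a nonempty word is finite or a ray.

**Definition 3 (Tame and wild).** A word is *live* if its domain is infinite. Let $\mathrm{Aff}(F)$ be the set of affine functions of live words. We call $F$ *tame* if these functions have finitely many slopes, and *wild* otherwise. □

Prefixes and inverses of live words are live. If $u,u'$ are prefixes of a live word $w$, then $u^{-1}u'$ is live, since its domain contains $u[\operatorname{dom}w]$.

We read $bij_{g^{-1}}(A,B)$ as $bij_g(B,A)$. Chaining such constraints defines $bij_w$ for every word $w$.

**Theorem 1 (Trichotomy).** *Let $F$ be a finite set of ray maps. Satisfiability for $\mathcal L_{[\,]}(F)$ is:*

1. *NP-complete if $\mathrm{Aff}(F)$ is finite;*
2. *PSPACE-complete if $F$ is tame and $\mathrm{Aff}(F)$ is infinite;*
3. *undecidable if $F$ is wild.*

**Theorem 2 (Monotone maps).** *Let $f:\mathbb N\to\mathbb N$ be nondecreasing, and injective or surjective.*

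1. *If $f(x)=x+c$ for a constant $c$ and all large $x$, then satisfiability for $\mathcal L_{[\,]}(\{f\})$ is NP-complete when $c=0$ and PSPACE-complete when $c\neq0$.*
2. *Otherwise it is undecidable, even for formulas with two image constraints.*

## 4 Monotone maps that define multiplication

*Proof of Theorem 2(2).* If $f$ is injective, put $next(A,B)\;\hat=\;bij_f(A,B)$ and $g=f$. Otherwise put $next(A,B)\;\hat=\;bij_f(B,A)$ and $g(n)=\min f^{-1}(n)$. In both cases $g$ is strictly increasing, and $next(X,g[X])$ holds for every finite $X\subseteq\mathbb N$.

The function $g(n)-n$ is nondecreasing. If it were bounded, $g$ would eventually be a translation, and so would $f$. Hence $g(n)-n\to\infty$.

Since $f$ is monotone, $next(A,B)$ implies that $f$ pairs the $i$-th smallest element of $A$ with the $i$-th smallest element of $B$. For positive $x,y,z$, define
$$\begin{aligned}
mul(x,y,z)\;\hat=\;{}&next(A,B)\land next(A',B')\land A'\subseteq A\land B'\subseteq B\\
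&\land\ C=S\uplus B=A\uplus T\land S<B\land A<T\\
&\land\ \{\min C\}\uplus B'=A'\uplus\{\max C\}\\
&\land\ |S|=x\land|A'|=y\land|C|=z+1 .
\end{aligned}$$

Suppose this holds, and write $C=\{c_0<\dots<c_z\}$. Then $A=\{c_0,\dots,c_{z-x}\}$ and $B=\{c_x,\dots,c_z\}$, so $f$ pairs $c_i$ with $c_{i+x}$. Hence $B'=\{c_{i+x}:c_i\in A'\}$. Summing the indices on both sides of the third line gives $xy=z$.

Conversely, let $z=xy$, and choose any $a$ with $g(a)\ge a+x$. Put $c_i=a+i$ for $0\le i<x$, and $c_{i+x}=g(c_i)$ for $i\ge0$. This sequence is strictly increasing, because $c_x>c_{x-1}$ and $g$ preserves order. Take $C,A,B$ as above, and let
$$A'=\{c_0,c_x,\dots,c_{(y-1)x}\},\qquad B'=g[A'] .$$
With $S=C\setminus B$ and $T=C\setminus A$, all the constraints hold.

It remains to count image constraints. Hilbert's tenth problem reduces to systems of linear equations and products over the positive integers. Use one copy of $mul$ per product, and require $C_1<C_2<\cdots$. This preserves solvability, because $a$ can be arbitrarily large.

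Replace the constraints $next(A_j,B_j)$ by the equations $|A_j|=|B_j|$ and the single constraint $next(\bigcup_jA_j,\bigcup_jB_j)$. The result is equivalent, since the pairing preserves order. Doing the same for the primed sets leaves two image constraints. □

## 5 Wild sets of maps define multiplication

In this section $F$ is wild and $G=\{g_1,\dots,g_r\}$, with $g_i(x)=s_ix+t_i$. Let $P$ be the set of primes dividing the numerator or denominator of some $s_i$. For a word $w$, let $\nu(w)\in\mathbb Z^P$ be the vector of exponents in the factorization of $|\sigma_w|$.

For $v\in\mathbb Z^P$ and a finite set $X$ of nonzero integers, put
$$\lambda(v)=\sum_{p\in P}v_p\ln p,\qquad\Lambda(X)=\sum_{x\in X}\ln|x| .$$
Thus $\lambda(\nu(w))=\ln|\sigma_w|$. Since $F$ is wild, $\nu$ is unbounded on live words. We write $\|\cdot\|$ for the maximum norm.

Fix an integer $\gamma\ge1$ with $\gamma\ge\|\nu(g_i)\|$ and $\gamma\ge|t_i|/\min(1,|s_i|)$ for all $i$. For positive reals we have $|\ln\alpha-\ln\beta|\le|\alpha-\beta|/\min(\alpha,\beta)$. Therefore
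$$\bigl|\ln|g_i(x)|-\ln|x|-\ln|s_i|\bigr|\le\gamma/a\qquad\text{whenever }|x|,|g_i(x)|\ge a\ge1.\tag{1}$$

We use the following case of Baker's theorem [1, Theorem 3.1]. There is an integer $\kappa\ge1$, depending only on $P$, such that
$$|\lambda(v)|\ge E^{-\kappa}\qquad\text{whenever }v\in\mathbb Z^P\setminus\{0\},\ \|v\|\le E,\ E\ge2.\tag{2}$$
Here $\lambda(v)\ne0$ by unique factorization.

### 5.1 Flows

The next constraint describes disjoint paths from $S$ to $T$, possibly accompanied by cycles. The argument $V$ is a tuple of integer variables indexed by $P$.
$$\begin{aligned}
flow(S,T,V,\ell,a)\;\hat=\;{}&1\le a\land\bigwedge_{i=1}^r bij_{g_i}(A_i,B_i)\\
&\land\ S\uplus B_1\uplus\dots\uplus B_r=T\uplus A_1\uplus\dots\uplus A_r\subseteq\langle a,\_\rangle\\
&\land\ \ell=\sum_i|A_i|\ \land\ V=\sum_i|A_i|\,\nu(g_i).
\end{aligned}$$

**Lemma 1.** *If $flow(S,T,V,\ell,a)$ holds, then $|S|=|T|$ and*
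$$|\Lambda(T)-\Lambda(S)-\lambda(V)|\le\gamma\ell/a .$$

*Proof.* Counting both sides of the second line gives $|S|=|T|$. Applying $\Lambda$ to both sides gives
$$\Lambda(T)-\Lambda(S)=\sum_i\sum_{x\in A_i}\bigl(\ln|g_i(x)|-\ln|x|\bigr).$$
Apply (1) to each of the $\ell$ summands. □

To compare a bundle with a single path, we abbreviate
$$\Theta\;\hat=\;1\le x\land|S|=x\land flow(S,T,V,\ell,a)\land flow(\{b\},\{c\},v,\ell',a).$$
The variables displayed here are shared with any formula in which $\Theta$ is used.

**Lemma 2.** *Let $x\ge1$, and let $w_0,\dots,w_x$ be live words, not necessarily distinct. There are integers $L\ge1$, $\ell$, $\ell'$ and integer sequences $b_j(n),c_j(n)$ satisfying*
$$|b_j(n)|=Ln+O(1),\qquad|c_j(n)|=|\sigma_{w_j}|Ln+O(1),$$
*with the following property. For every $a\ge1$ and all sufficiently large $n$, $\Theta$ holds with*
$$\begin{gathered}
S=\{b_1(n),\dots,b_x(n)\},\qquad T=\{c_1(n),\dots,c_x(n)\},\qquad V=\sum_{j=1}^x\nu(w_j),\\
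b=b_0(n),\qquad c=c_0(n),\qquad v=\nu(w_0).
\end{gathered}$$

*Proof.* If two prefixes of $w_j$ have the same affine function, delete the factor between them. This preserves the affine function of $w_j$ and does not shrink its domain. So we may assume that distinct prefixes of each $w_j$ have distinct affine functions.

Choose a ray $R_j\subseteq\operatorname{dom}w_j$, of direction $\varepsilon_j$, and let $L$ be a common multiple of the steps. Our affine functions are injective, and two distinct ones agree on at most one point. We can therefore choose $d_j\in R_j$ successively so that the points $u(d_j)$ are distinct for all pairs $(j,u)$ with $u$ a prefix of $w_j$. Each choice has only finitely many values to avoid.

Put $b_j(n)=d_j+\varepsilon_jLn$ and $c_j(n)=w_j(b_j(n))$. The numbers $u(b_j(n))$ are nonconstant affine functions of $n$ with distinct values at $0$. For large $n$ they are thus distinct, and at least $a$ in absolute value.

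Place $u(b_j(n))$ in $A_i$ whenever $ug_i$ is a prefix of $w_j$. The indices $j\ge1$ give the first flow, and $j=0$ gives the second. The numbers $\ell,\ell'$ are the corresponding total word lengths. □

### 5.2 Forcing large numbers

Linear constraints can make the error $\gamma\ell/a$ smaller than any fixed constant. To apply (2), we need $a$ to exceed a power of $\ell$. Wildness does not directly supply large slopes, since infinitely many slopes might lie in a bounded range. The next constraint needs only that there are many of them.
$$\begin{aligned}
grow(x,z)\;\hat=\;{}&\Theta\land V=v\land\gamma(\ell+\ell')\le a\\
&\land\ S\subseteq\langle1,k\rangle\land T\subseteq\langle k+2x,z\rangle\land c\in\langle1,z\rangle .
\end{aligned}$$

**Lemma 3.** *If $grow(x,z)$ holds, then $z\ge x^{4/3}$. For every $x\ge1$, it holds for some $z$.*

*Proof.* Suppose it holds. As $|S|=|T|=x\ge1$, we have $k\ge1$ and $k+2x\le z$. Hence
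$$\Lambda(T)-\Lambda(S)\ge x\ln\frac{k+2x}{k}\ge\frac{2x^2}{k+2x}\ge\frac{2x^2}{z}.$$
Applying Lemma 1 to both flows, and using $V=v$, gives
$$\Lambda(T)-\Lambda(S)\le\ln|c|-\ln|b|+\frac{\gamma(\ell+\ell')}{a}\le\ln z+1\le2\sqrt z .$$
So $x^2\le z^{3/2}$.

Now fix $x\ge1$, and take a live word $w$ with $\|\nu(w)\|>\gamma x$. Each letter changes each coordinate of $\nu$ by at most $\gamma$. Hence $\nu$ takes at least $x+1$ values on the prefixes of $w$. By unique factorization, there are prefixes $u_0,\dots,u_x$, not necessarily ordered by length, with
$$|\sigma_{u_0}|<|\sigma_{u_1}|<\dots<|\sigma_{u_x}| .$$

Apply Lemma 2 to the live words $w_0=u_0^{-1}u_x$ and $w_j=u_{j-1}^{-1}u_j$, for $1\le j\le x$. The sum defining $V$ telescopes, so $V=v$. Take $a=\gamma(\ell+\ell')+1$ and $k=\max_j|b_j(n)|$.

For $j\ge1$ we have $|\sigma_{w_j}|>1$, so $|c_j(n)|\ge k+2x$ once $n$ is large. Finally take $z=\max_{0\le j\le x}|c_j(n)|$. □

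Fix $q$ with $(4/3)^q\ge3\kappa+3$, and define
$$big(h,a)\;\hat=\;grow(h,z_1)\land grow(z_1,z_2)\land\dots\land grow(z_{q-1},a).$$
Then $big(h,a)$ implies $a\ge h^{3\kappa+3}$, and for every $h\ge1$ it holds for some $a$.

### 5.3 Exact multiplication

We now keep the endpoints of the bundle close to those of the single path.
$$\begin{aligned}
scale(x,v,V)\;\hat=\;{}&\Theta\land x+\ell+\ell'+\gamma+3\le h\land big(h,a)\\
&\land\ 1\le k\land S\cup\{b\}\subseteq\langle k,k+h\rangle\\
&\land\ 1\le k'\land T\cup\{c\}\subseteq\langle k',k'+h\rangle .
\end{aligned}$$

**Lemma 4.** *If $scale(x,v,V)$ holds, then $V=xv$. Moreover, $scale(x,\nu(w),x\nu(w))$ holds for every $x\ge1$ and every live word $w$.*

*Proof.* The absolute values of the elements of $S\cup\{b\}$ are at least $a$ and differ by at most $h$. The same is true of $T\cup\{c\}$. Hence
$$\bigl|\Lambda(S)-x\ln|b|\bigr|\le xh/a,\qquad\bigl|\Lambda(T)-x\ln|c|\bigr|\le xh/a .$$
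We also have $x\le h$, $\ell+x\ell'\le h^2$ and $\gamma+2<h$. By Lemma 1,
$$|\lambda(V-xv)|\le\frac{2xh+\gamma(\ell+x\ell')}{a}\le\frac{(\gamma+2)h^2}{a}<\frac{h^3}{a}\le h^{-3\kappa}.$$
On the other hand, $\|V-xv\|\le\gamma(\ell+x\ell')\le h^3$. So (2), with $E=h^3$, forces $V=xv$.

For the second claim, apply Lemma 2 with $w_0=\dots=w_x=w$. The differences among the $|b_j(n)|$ are bounded independently of $n$, and so are those among the $|c_j(n)|$. Choose $h\ge x+\ell+\ell'+\gamma+3$ above both bounds. Then choose $a$ with $big(h,a)$, and finally take $n$ large enough for this $a$. □

*Proof of Theorem 1(3).* Some coordinate $\nu_p$ is unbounded on live words. It is unbounded above, because inverses of live words are live.

Given $y\ge1$, take a live word with $\nu_p\ge y$, and let $u$ be its shortest prefix with this property. Then $u$ is live, and $\nu_p(u)=y+e$ with $0\le e<\gamma$. By Lemma 4, for positive $x,y,z$ the formula
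$$\bigvee_{e=0}^{\gamma-1}\bigl(scale(x,v,V)\land v_p=y+e\land V_p=z+ex\bigr)$$
is satisfiable exactly when $z=xy$. Each $e$ is a constant, so this is a formula of $\mathcal L_{[\,]}(F)$. □

## 6 Tame sets of maps preserve decidability

### 6.1 Tracks

A tame set of maps acts by bounded shifts once $\mathbb Z$ is rearranged into finitely many rays, which we call *tracks*. The following lemma adapts Kohl's respected partitions [11] to partial maps.

**Lemma 5.** *Let $F$ be tame. There are a partition of $\mathbb Z$ into finitely many rays $\{t_i(n):n\ge m_i\}$, with $t_i(n)=a_in+b_i$ and $m_i\ge0$, and an integer $n_0\ge\max_im_i$, such that for each $g\in G$ and each $i$ one of the following holds:*

- *(a) $g$ is undefined at $t_i(n)$ for all $n\ge n_0$;*
- *(b) there are $j,e$ with $n_0+e\ge m_j$ and $g(t_i(n))=t_j(n+e)$ for all $n\ge n_0$.*

*If $\mathrm{Aff}(F)$ is finite, all offsets $e$ can be taken to be $0$. If it is infinite, there are a word $w$ and integers $c$ and $d\ne0$ with $w(c+dn)=c+d(n+1)$ for all $n\in\mathbb N$.*

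*Proof.* Let $M$ be a common multiple of the steps of the domains of the maps in $G$. Choose a positive integer $K$ such that $\sigma_wK$ is a multiple of $M$ for every live $w$. A *half-class* modulo $K$ consists of the nonnegative members, or of the negative members, of a residue class. Say that $w$ *acts on* a half-class $H$ if $H\cap\operatorname{dom}w$ is infinite.

In that case $\operatorname{dom}w$ contains all but finitely many points of $H$. To see this, write $w=ug$ and use induction on length. The word $u$ maps a tail of $H$ onto a ray whose step $|\sigma_u|K$ is a multiple of $M$. This ray meets $\operatorname{dom}g$ in an infinite set, so it has a tail inside $\operatorname{dom}g$.

Let $\mu(H)$ be the largest $|\sigma_w|$ among the words acting on $H$. Suppose $g\in G$ maps infinitely many points of $H$ into $H'$. If $w$ acts on $H'$, then $gw$ acts on $H$. Hence $\mu(H)\ge|\sigma_g|\mu(H')$. The same argument for $g^{-1}$ gives
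$$\mu(H)=|\sigma_g|\,\mu(H').\tag{3}$$

Choose $L>0$ so that every $L/\mu(H)$ is an integer multiple of $K$. Split each $H$ into half-classes modulo $L/\mu(H)$. These are the tracks. Enumerate each as $t_i(0),t_i(1),\dots$ by increasing absolute value.

If $g$ does not act on $H$, then (a) holds for the tracks of $H$ when $n_0$ is large. If it does, it maps a tail of each track of $H$ onto a ray of step $|\sigma_g|L/\mu(H)$. Take a half-class $H'$ modulo $K$ that meets this ray in an infinite set. By (3), the step equals $L/\mu(H')$. So the ray agrees with a track of $H'$ up to finitely many points. This proves (b) for large $n_0$, with all $m_i=0$.

Form a graph on the tracks with an edge $i\to j$, of label $g$ and weight $e$, for each instance of (b). Every edge has a reverse edge of opposite weight.

Suppose every closed walk has weight $0$. Then there are integers $m_i\ge0$ with $e=m_i-m_j$ on every edge. Replacing $t_i(n)$ by $t_i(n-m_i)$, and enlarging $n_0$, makes all offsets $0$. Each live word now agrees with some map $t_i(n)\mapsto t_j(n)$ on a tail of a track. So $\mathrm{Aff}(F)$ is finite.

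Otherwise some closed walk has weight $e>0$. Its label $w$ satisfies $w(t_i(n))=t_i(n+e)$ for all $n\ge n_1$, for some $n_1$. Take $c=t_i(n_1)$ and $d=a_ie$. The powers of $w$ are live and are distinct translations, so $\mathrm{Aff}(F)$ is infinite. □

### 6.2 Flat systems

**Definition 4 (Flat systems).** A *flat system* has variables for integers and for finite subsets of $\mathbb N$. It is a conjunction of linear inequalities and of the following constraints on variables: $un$, $\parallel$, $size$, $init(X)$, and *shifts* $Y=\{n+1:n\in X\}$. Here $init(X)$ says that $X$ is an initial segment of $\mathbb N$, possibly empty. □

The next two lemmas are proved in Appendix A.

**Lemma 6.** *Let $F$ be tame. A nondeterministic polynomial-time procedure turns each $\mathcal L_{[\,]}(F)$ formula $\Phi$ into flat systems with the following property. An assignment to the integer variables of $\Phi$ extends to a solution of $\Phi$ if and only if it extends to a solution of some output. If $\mathrm{Aff}(F)$ is finite, the outputs contain no shifts.*

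**Lemma 7.** *Satisfiability of flat systems is in PSPACE, and in NP if there are no shifts. The relation that a flat system defines on its integer variables is Presburger-definable.*

### 6.3 Complexity

*Proof of Theorem 1(1) and (2).* Lemmas 6 and 7 give the upper bounds. Linear integer constraints alone are NP-hard.

For hardness in case (2), let $\theta(\bar u,\bar v)$ be a propositional formula describing the edges of a directed graph on $\{0,1\}^s$. Deciding whether $1^s$ is reachable from $0^s$ is PSPACE-hard, since such formulas describe the configuration graphs of polynomial-space machines.

Take $w,c,d$ from Lemma 5, and consider
$$\begin{aligned}
&c\in D\land z\notin D\land bij_w(D,D')\land\{c\}\cup D'=D\cup\{z\}\land\theta_D(\bar U,\bar V)=D\\
&\quad\land\bigwedge_{j=1}^s\bigl(U_j\cup V_j\subseteq D\land c\notin U_j\land bij_w(V_j,U_j\cup\{z\})\bigr).
\end{aligned}$$
Here $\theta_D$ is $\theta$ evaluated in the Boolean algebra of subsets of $D$. The formula has polynomial size.

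Put $c_n=c+dn$. In a solution, $D$ is finite, so there is a least $\ell\ge1$ with $c_\ell\notin D$. Then $c_\ell=z$. As $w$ is injective, $c_n\in V_j$ holds exactly when $c_{n+1}\in U_j\cup\{z\}$. So the $\bar U$-membership vectors of $c_0,\dots,c_{\ell-1}$, followed by $1^s$, form a path from $0^s$.

Conversely, let $p_0,\dots,p_\ell$ be such a path. Take $D=\{c_0,\dots,c_{\ell-1}\}$ and $z=c_\ell$. For $n<\ell$, give $c_n$ the membership vector $p_n$ in $\bar U$ and $p_{n+1}$ in $\bar V$. This is a solution. □

*Proof of Theorem 2(1).* Let $g$ be the restriction of $f$ to a ray $x\ge x_0$ on which $f(x)=x+c$. The maps $f$ and $g$ differ on finitely many points, so their image constraints are definable from each other. Since $\mathrm{Aff}(\{g\})=\{x\mapsto x+jc:j\in\mathbb Z\}$, Theorem 1 applies. □

## 7 Expressiveness of $\mathcal L_{[\,]}(F)$

We first check Example 1.

- Each of $g_1,g_2$ has disjoint domain and range. Live words over either map alone alternate it with its inverse, so there are three affine functions.
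- For $\{g_1,g_3\}$, only $g_1$ and its inverse change parity. The slope of a word is thus $2$, $1$ or $1/2$, according to the parities of an argument and its value. The powers of $g_3$ give infinitely many translations.
- The word $g_1g_2$ maps each positive odd $x$ to $2x+1$. Its powers are live and have distinct slopes.

On the integers, no level of expressiveness lies between linear arithmetic and arbitrary computation.

**Corollary 1.** *Let $F$ be a finite set of ray maps. The integer relations definable in $\mathcal L_{[\,]}(F)$ are exactly the Presburger-definable ones if $F$ is tame, and exactly the recursively enumerable ones if $F$ is wild.*

*Proof.* Presburger-definable relations have existential definitions, and Lemmas 6 and 7 give the converse for tame $F$. For wild $F$, multiplication is definable by Section 5. Every definable relation is recursively enumerable, since solutions are finite objects that can be checked. □

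Theorem 1 also settles set comprehensions with a filter and a pattern. Let $f_1,\dots,f_q:\mathbb Z\to\mathbb Z$ be Presburger-definable. Outside a finite set, each is a finite union of ray maps and of constant maps on rays. Let $F$ collect the ray maps of such decompositions.

**Corollary 2.** *Extend $\mathcal L_{[\,]}$ by all constraints $B=\{f_i(x):x\in A\cap\mathbb Z,\ \varphi(x)\}$, where $\varphi$ is a Presburger formula whose only free variable is $x$. Satisfiability is decidable if and only if $F$ is tame.*

*Proof.* The filters make each map of $F$ available separately, so Theorem 1(3) covers wild $F$.

Let $F$ be tame. Each filter defines, effectively, a union of a finite set and finitely many rays. The comprehensions in a given formula are therefore definable from $F$ and finitely many identity maps on rays. Adding these maps preserves tameness, because deleting them from a live word leaves a live word of the same slope.

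Conditions (a) and (b) of Lemma 5 can be checked in Presburger arithmetic, so tracks can be found by exhaustive search. The constructions of Lemmas 6 and 7 then decide the formula. □

## 8 Related Work

Kuncak and Rinard [14] place quantifier-free Boolean algebra with Presburger arithmetic in NP. Kuncak, Piskac and Suter [13] add order, minima and maxima. The case $F=\emptyset$ of Theorem 1 is close to their result, and our treatment of nested sets follows the usual method for multi-level syllogistic [9]. Klaedtke and Rueß [10] decide fragments with successor and cardinalities using Parikh automata. Our PSPACE bound combines that approach with a cycle decomposition of the kind used by Kopczyński and To [12].

The terms *tame* and *wild*, and the link between tameness and partitions into residue classes, come from Kohl's study of residue-class-wise affine groups [11]. Theorem 1 shows that this algebraic distinction, extended to partial maps, is the boundary of decidability for $\mathcal L_{[\,]}(F)$.

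The closest lower bounds concern special maps. Conway [3] constructs Collatz-like maps that simulate counter machines. Pheidas [17], following Denef [6], proves that existential arithmetic over $\mathbb N$ with addition and the relation $\exists s\,(y=p^sx)$ is undecidable for every prime $p$. For $f(x)=px$ and positive $x,y$, the constraint $\{x\}\cup f[D]=D\cup\{y\}$ defines this relation. Undecidability for that map thus follows from his theorem, even without intervals or cardinalities. Section 5 assumes neither a machine simulation nor an expanding map that can be iterated.

Robinson [18] proves that weak monadic second-order arithmetic with doubling is undecidable. Elgot and Rabin [8] and Thomas [19] extend this to broad classes of functions, and Bès [2] proves a general result for cardinality relations. These results concern quantified theories. Theorem 2 is a quantifier-free counterpart, in which intervals and cardinalities replace the quantifiers.

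## 9 Conclusions and Future Work

We have determined which finite sets of ray maps, and which injective or surjective nondecreasing maps on $\mathbb N$, can be added to $\mathcal L_{[\,]}$ as image operators. In each decidable case, the maps become bounded shifts after a rearrangement of the integers. In every other case they define multiplication.

We leave two questions open. The first is whether tameness of a given $F$ is decidable. The second concerns a general piecewise affine function offered as a single operator, without filters. Our upper bounds apply if its pieces form a tame set, but the proof of Theorem 1(3) needs separate access to the pieces.

## A Proofs

### A.1 Proof of Lemma 6

*Removing nesting.* Choose one side of each disjunction, and name subterms by variables. Evaluate equalities and disequalities between different sorts. Express $\in$, $\notin$ and $\{t\sqcup A\}$ through singletons, writing integer singletons as intervals and $X=\emptyset$ as $X\parallel X$. Apart from linear constraints and equalities and disequalities of ur-terms, there remain:

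- the constraints $=,\ne,un,\parallel,size$ and images, applied to variables;
- constraints $X=[k,m]$;
- constraints $X=\{t\}$, where $t$ is a set variable or an ur-variable.

Guess which non-integer variables of the same sort are equal, identify them, and require the rest to be distinct. Check the constraints on ur-terms by unification. For each non-integer variable $t$ and set variable $X$, guess whether $t\in X$. Reject if these guesses contain a membership cycle.

Now let set variables range over finite subsets of $\mathbb Z\cup U$, where $U$ is a countably infinite set of tokens. Give each non-integer variable $t$ its own token $\hat t$. Replace $t$ by $\hat t$ wherever it occurs as an element, including in the guessed membership literals. Express $X\ne Y$ by requiring their symmetric difference to have positive size.

A solution of $\Phi$ gives a token solution for suitable guesses, by injectively renaming the non-integer elements. Conversely, given a token solution, define $\rho$ as follows:

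- $\rho$ fixes the integers.
- It sends the tokens of ur-variables to their values in a solution of the ur-constraints.
- It sends the unnamed tokens that occur to distinct sets, each of larger cardinality than the value of every set variable.
- For a set variable $X$, we put $\rho(\hat X)=\rho[X]$, by recursion on the acyclic membership relation.

The only possible collision is $\rho(\hat X)=\rho(\hat Y)$ for distinct set variables. Take one whose common value has least rank. No collision occurs at an element of this value, so $X$ and $Y$ are equal in the token solution. This is a contradiction.

Thus $\rho$ is injective. It fixes integers and sends tokens to non-integers, so it preserves all the constraints and gives a solution of $\Phi$. Neither direction changes an integer variable.

*Passing to tracks.* Identify $U$ with a copy of $\mathbb N$, listing the named tokens first. Replace each set variable $X$ by its token part $X_0$ and by the sets
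$$X_i=\{n\ge m_i:t_i(n)\in X\}$$
for the tracks $i\ge1$ of Lemma 5. We require $X_i\parallel[0,m_i-1]$. Union and disjointness hold componentwise, and $|X|=\sum_i|X_i|$.

The constraint $X=[k,m]$ makes $X_0$ empty and each other $X_i$ an interval. Its limits come from $k,m$ by rounded division by the constant $a_i$ and comparison with $m_i$. After guessing cases, they are defined by linear constraints. An interval of $\mathbb N$ is a difference of two initial segments of prescribed sizes, so flat systems express it. They therefore also express membership of constants.

Finally, $Y=g[X]$ says that $Y_0=\emptyset$, and that an integer $y$ lies in $Y$ exactly when $g^{-1}(y)$ is defined and lies in $X$. For the finitely many $y=t_i(n)$ with $m_i\le n<n_0$, this is a condition on memberships of constants, whose truth values we guess.

For the remaining $y$, apply Lemma 5 to $g^{-1}$ and track $i$. Case (a) gives $Y_i\subseteq[0,n_0-1]$. Case (b) gives
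$$\{n+e:n\in Y_i\setminus[0,n_0-1]\}=X_j\setminus[0,n_0+e-1],$$
which takes $|e|$ shifts. The tracks and offsets depend only on $F$, so the procedure runs in polynomial time. If $\mathrm{Aff}(F)$ is finite, every $e$ is $0$. □

### A.2 Proof of Lemma 7

Suppose first that there are no shifts. Guess an inclusion order $I_1\subseteq\dots\subseteq I_q$ for the sets constrained by $init$, and replace the $init$ constraints by these inclusions. This preserves satisfiability: in a solution of the new system, renumber the elements, listing $I_1$ first, then $I_2\setminus I_1$, and so on. The new system has only Boolean set constraints, cardinalities and linear arithmetic. Satisfiability of such systems is in NP [14].

In general, let there be $s\ge1$ set variables. Describe each $n\in\mathbb N$ by its membership vector in $\{0,1\}^s$. Union and disjointness restrict single vectors. The $init$ constraints and shifts restrict consecutive vectors and the first vector.

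Solutions of these constraints are thus described by finite walks from an admissible first vertex to $0^s$, in a graph with at most $Q=2^s$ vertices. Vertices and edges can be tested in polynomial time. The vector of cardinalities is the sum of the vertices along the walk.

Given a walk, mark the first visit to each vertex, and the last position. While a vertex repeats strictly between consecutive marks, remove a simple cycle there. The remaining *skeleton* has at most $(Q+1)^2$ positions and visits the same vertices. Any simple cycle on those vertices can be inserted into it any number of times.

Hence the possible cardinality vectors form a finite union of sets, each consisting of a skeleton's vector plus the nonnegative integer combinations of finitely many cycle vectors. This proves Presburger-definability.

Cycle vectors have entries at most $Q$. By [7], a nonnegative integer combination of vectors in $\mathbb Z^s$ of maximum norm at most $Q$ is also such a combination of at most $2s\log_2(4sQ)$ of them. Starting from a solution, fix its skeleton and such a selection of cycles.

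The multiplicities of these cycles, together with the integer variables, satisfy an integer linear system of polynomial size. A solvable system of this kind has a solution of polynomial bit length [16]. So the flat system has a solution whose walk has at most exponential length and whose integers have polynomial bit length.

We can guess that walk one vertex at a time, keeping the cardinalities in binary, and then guess and check the integer variables. This uses polynomial space, and Savitch's theorem completes the proof. □
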